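# Discriminative vs. Generative Classifiers: A Short Proof and Its Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Zheng et al. (2023) concerns multiclass classification with $n$ features. It says that $O(\log n)$ samples bring naïve Bayes close to its asymptotic error, and that $O(n)$ samples do the same for logistic regression trained on the logistic loss. We give a short, self-contained proof of both statements. The only probabilistic tools are the inequalities of Markov, Chebyshev, Hoeffding and Cauchy–Schwarz. A single shift of the logits replaces the $\mathcal H$-consistency framework, and a single exchange argument replaces symmetrization and vector contraction. The new proof also closes a gap. We show that the $\mathcal H$-consistency bound used in the original argument is false as stated for three or more classes, and we find the exact threshold at which it becomes true.

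## 1. Introduction

A linear classifier on fixed features, such as those of a pre-trained network, can be fitted generatively by naïve Bayes or discriminatively by logistic regression. Ng and Jordan (2001) compared the two for binary labels, assuming that the discriminative learner minimizes the zero-one loss. Zheng et al. (2023), cited below as [Z], treat any fixed number of classes and the logistic loss. Their main result has two halves: sample complexity $O(\log n)$ for naïve Bayes [Z, Theorem 3.2], and $O(n)$ for logistic regression [Z, Theorem 3.4].

Their proof develops a multiclass $\mathcal H$-consistency framework, solves constrained programs through KKT conditions, and imports Rademacher and contraction theorems. Other published tools shorten parts of this, so Table 1 compares our proof with the shortest route we can assemble from the literature.

**Table 1.** Ingredients of the three steps.

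| Step | Shortest earlier route known to us | This paper |
|---|---|---|
| Naïve Bayes | Hoeffding; separate perturbation estimates for discrete and Gaussian models; comparison with the limit classifier over all triples of labels; Chebyshev | Hoeffding; one continuity argument; Chebyshev against the true label |
| Logistic risk | Symmetrization; vector contraction, which rests on Khintchine's inequality; Cauchy–Schwarz | One exchange lemma, proved here; Cauchy–Schwarz |
| From logistic to zero-one risk | Conditional risks and their minimizers; Pinsker's inequality or optimization over the simplex; Jensen | One pointwise inequality, proved here |

In Section 3, we state both halves under the original assumptions or weaker ones. Their complete proof is Appendix A, which uses no result of [Z]. We then correct the intermediate bound [Z, Theorem 3.3].

In Section 4, we record some by-products that the main proof does not need. In particular, with discrete inputs, a constant number of samples suffices for naïve Bayes.

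## 2. Preliminaries

The input space $\mathcal X$ is $\{0,1\}^n$ (discrete case) or $[0,1]^n$ (continuous case). The labels are $1,\dots,K$, with $K\ge2$. A hypothesis $h:\mathcal X\to\mathbb R^K$ predicts $y_h(x)=\arg\max_k h_k(x)$, with ties broken by a fixed rule. We write $e_k$ for the standard basis vectors, $D(\cdot\Vert\cdot)$ for KL divergence and $\mathbb V$ for variance. The logistic loss and the two risks are
$$\ell(z,y)=\log\sum_k e^{z_k}-z_y,\qquad R_{\log}(h)=\mathbb E\,\ell(h(x),y),\qquad R_{0-1}(h)=\mathbb P(y_h(x)\ne y).$$
Let $\mathcal H_{all}$ consist of all measurable hypotheses, and let
$$\mathcal H_{lin}=\{h:\ h_k(x)=\langle w_k,x\rangle+b_k,\ \|w_k\|_2\le W,\ |b_k|\le B\}.$$
The infima of $R_{\log}$ over these two sets are $R^*_{all}$ and $R^*_{lin}$. As in [Z], the numbers $K$ and $W,B>0$ stay fixed while $n$ grows.

We use Hoeffding's (1963) inequality in the following form. The average of $m$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.

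### 2.1. Discriminative vs. Generative Classifiers

Given $m$ i.i.d. examples, logistic regression returns any measurably chosen minimizer $h_{Dis,m}$ of the empirical logistic risk $\hat R_{\log}$ over $\mathcal H_{lin}$. Its asymptotic version $h_{Dis,\infty}$ minimizes $R_{\log}$ over $\mathcal H_{lin}$.

For naïve Bayes, put $p(k)=\mathbb P(y=k)$, $\mu_{ki}=\mathbb E[x_i\mid y=k]$ and $\sigma_i^2=\mathbb E_y\mathbb V[x_i\mid y]$. The population model $p(x_i\mid k)$ is Bernoulli$(\mu_{ki})$ in the discrete case and $\mathcal N(\mu_{ki},\sigma_i^2)$ in the continuous case. The data need not follow this model. The classifier $h_{Gen,\infty}$ gives label $k$ the score
$$\log p(k)+\sum_{i=1}^n\log p(x_i\mid k).\tag{1}$$

The classifier $h_{Gen,m}$ substitutes estimates into (1). Let $c_k,u_{ki},r_i$ be the sample averages of $\mathbf 1_{y=k}$, $x_i\mathbf 1_{y=k}$ and $x_i^2$. Let $s=\alpha/m$, where $\alpha>0$ is the smoothing parameter. In this notation the estimates of [Z] are
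$$\hat p(k)=\frac{c_k+s}{1+Ks},\qquad
\begin{cases}\hat\mu_{ki}=\dfrac{u_{ki}+s}{c_k+Ks}&\text{(discrete)},\\[3mm]
\hat\mu_{ki}=\dfrac{u_{ki}}{c_k},\quad \hat\sigma_i^2=r_i-\displaystyle\sum_k\frac{u_{ki}^2}{c_k}&\text{(continuous)}.\end{cases}\tag{2}$$
If a score is undefined, the prediction may be arbitrary.

### 2.2. $\mathcal H$-consistency

This notation is needed only for Section 3.2. Write $p_k(x)=\mathbb P(y=k\mid x)$. For $h\in\mathcal H_{lin}$, define
$$\mathcal E_{\log}(h)=R_{\log}(h)-\mathbb E_x\inf_{g\in\mathcal H_{lin}}\sum_kp_k(x)\,\ell(g(x),k),$$
and define $\mathcal E_{0-1}(h)$ in the same way from the zero-one loss. These are the quantities $R_\ell(h)-R^*_{\ell,\mathcal H_{lin}}+M_{\ell,\mathcal H_{lin}}$ of [Z]. An $\mathcal H$-consistency bound (Awasthi et al., 2022) controls $\mathcal E_{0-1}$ by $\mathcal E_{\log}$.

## 3. Theory

Section 3.1 contains the main result, Theorems 3.1 and 3.2. Section 3.2 returns to the $\mathcal H$-consistency bound that our proof bypasses.

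### 3.1. On the Sample Complexity of the Two Classifiers

**Naïve Bayes.** We need nondegenerate parameters and separated classes.

**Assumption 3.1.** There is a fixed $\rho\in(0,\frac12]$ such that, for all $k$ and $i$:

- (a) $p(k)\ge\rho$;
- (b) $\rho\le\mu_{ki}\le1-\rho$ in the discrete case, and $\sigma_i^2\ge\rho$ in the continuous case.

**Assumption 3.2.** Put $L_{kj}(x)=\sum_i\log\frac{p(x_i\mid k)}{p(x_i\mid j)}$. There are a fixed $\beta>0$ and a sequence $V_n=o(n^2)$ such that, for all $k\ne j$,
$$\sum_iD\big(p(x_i\mid k)\,\Vert\,p(x_i\mid j)\big)\ge\beta n,\qquad \mathbb V[L_{kj}(x)\mid y=k]\le V_n.$$

The first combines the standing Assumptions 3.1 and 3.2 of [Z]. The second follows from their Assumptions 3.3 and 3.4, which constrain all triples of labels $(k_1,k_2,k)$, by taking $k_1=k$.

**Theorem 3.1** (Naïve Bayes, proof in Appendix A.1). *Under Assumptions 3.1 and 3.2, there is a constant $C=C(K,\rho,\beta,\alpha)$ with the following property. If $\delta\in(0,1)$, $n\ge\frac4\beta\log\frac1\rho$ and $m\ge C\log\frac{2n}\delta$, then with probability at least $1-\delta$,*
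$$R_{0-1}(h_{Gen,m})\le\frac{16(K-1)V_n}{\beta^2n^2}.$$
*Hence, for fixed $\epsilon,\delta\in(0,1)$ and all large $n$, $O(\log n)$ samples give $R_{0-1}(h_{Gen,m})\le R_{0-1}(h_{Gen,\infty})+\epsilon$ with probability at least $1-\delta$.*

This contains [Z, Theorem 3.2], whose proof also takes $n$ large. Since the error itself is small, we never have to compare the predictions of two classifiers.

**Logistic Regression.** If $g$ is more accurate than $h$, moving the logits of $h$ toward the prediction of $g$ lowers the logistic risk. That risk cannot fall below $R^*_{all}$, which gives the following bound.

**Proposition 3.1** (Logit shift, proof in Appendix A.2). *For every distribution, all $h,g\in\mathcal H_{all}$ and all $\lambda\ge0$,*
$$\lambda\big(R_{0-1}(h)-R_{0-1}(g)\big)\le R_{\log}(h)-R^*_{all}+\log\cosh\lambda.$$

It remains to bound the logistic risk.

**Proposition 3.2** (Proof in Appendix A.3). *For every distribution,*
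$$\mathbb E\,R_{\log}(h_{Dis,m})-R^*_{lin}\le\frac{4K(W\sqrt n+B)}{\sqrt m}.$$

**Assumption 3.3.** $R^*_{lin}-R^*_{all}\le\nu$ for a constant $\nu\ge0$.

**Theorem 3.2** (Logistic regression, proof in Appendix A.4). *Under Assumption 3.3, let $\delta\in(0,1)$, and let $\epsilon>0$ satisfy $\epsilon\ge\sqrt{2\nu}$. Then $\gamma=\epsilon^2-\log\cosh\epsilon-\nu$ is positive. Whenever*
$$m\ge\Big(\frac{4K(W\sqrt n+B)}{\gamma\delta}\Big)^2=O(n),$$
*we have $R_{0-1}(h_{Dis,m})\le R_{0-1}(h_{Dis,\infty})+\epsilon$ with probability at least $1-\delta$. The same holds with the Bayes classifier in place of $h_{Dis,\infty}$.*

This contains [Z, Theorem 3.4], including the endpoint $\epsilon=\sqrt{2\nu}>0$, and drops the upper bounds on $\nu$ and $\epsilon$ imposed there.

### 3.2. On the Multiclass $\mathcal H$-consistency Bound

Call $\max_kp_k(x)-\min_kp_k(x)$ the *spread* at $x$, and put $\theta_0=\frac{e^{2B}-1}{e^{2B}+K-1}$. Theorem 3.3 of [Z] asserts that
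$$\mathcal E_{0-1}(h)\le\sqrt{2\,\mathcal E_{\log}(h)}\tag{3}$$
if the spread is everywhere at most $\theta_0$ and $\mathcal E_{\log}(h)\le\theta_0^2/2$. For $K\ge3$, the correct threshold is smaller.

**Theorem 3.3** (Sharp threshold, proof in Appendix B). *Let $\theta=\frac{e^{2B}-1}{(K-1)e^{2B}+1}$.*

1. *If the spread is everywhere at most $\theta$, then (3) holds for every $h\in\mathcal H_{lin}$.*
2. *If $K\ge3$ and $\theta'>\theta$, there are $t>0$ and a distribution of spread at most $\theta'$ for which $\mathcal H_{lin}$ contains hypotheses with $\mathcal E_{0-1}=t$ and arbitrarily small $\mathcal E_{\log}$.*

For $K=2$ we have $\theta_0=\theta$, and the original assertion follows. For $K\ge3$ we have $\theta_0>\theta$, and it fails. The error is in [Z, Lemma E.5]: spread at most $\theta_0$ does not ensure that bounded logits can represent the conditional distribution.

## 4. Implications

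### 4.1. On the Assumptions

The statement of [Z, Theorem 3.2] does not repeat the standing condition in our Assumption 3.1(b), although its proof uses it. The condition cannot be omitted.

**Proposition 4.1** (Proof in Appendix C.1). *There are discrete problems with $K=2$ that satisfy Assumptions 3.1(a) and 3.2 with bounded $V_n$, and for which the following holds. We have $R_{0-1}(h_{Gen,\infty})=e^{-n}$, but for $m=O(\log n)$ and large $n$, $R_{0-1}(h_{Gen,m})=\frac12$ with probability at least $\frac12$.*

The assumptions also limit the "two regimes" of Ng and Jordan (2001). By Theorem 3.1, they force the error of naïve Bayes to zero. Any large-sample advantage of logistic regression therefore vanishes as $n$ grows.

### 4.2. On the Sample Sizes

Small changes to Appendix A improve both bounds.

**Proposition 4.2** (Proof in Appendix C.2).

1. *In the discrete case with $n\ge2$, Theorem 3.1 holds for all $m\ge m_0(K,\rho,\beta,\alpha,\delta)$, a threshold independent of $n$.*
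2. *In Theorem 3.2, $O\big((K^2+\log\frac1\delta)(W\sqrt n+B)^2/\gamma^2\big)$ samples suffice.*

## 5. Related Work

### 5.1. Discriminative vs. Generative Learning

The comparison goes back to Efron (1975). Concentrating the naïve Bayes parameters and then exploiting a margin of order $n$ is the method of Ng and Jordan (2001). The multiclass statements and the Chebyshev step under a variance assumption are from [Z]. We keep that method. Our savings come from treating both input types together and measuring the margin only against the true label.

### 5.2. Consistency Bounds

Excess risk bounds for surrogate losses were developed by Zhang (2004) and Bartlett et al. (2006). Optimizing $\lambda$ in Proposition 3.1 gives the known transform $\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$ of [Z] and Mao et al. (2023a), so the inequality itself is not new.

Mao et al. (2023a) also perturb the scores. They preserve the softmax normalizer and optimize a conditional risk. Our shift has a fixed size, and no conditional risk appears. It adapts the exponential tilting in the variational proof of Pinsker's inequality (Boucheron et al., 2013, Chapter 4) and the convexity estimate used in boosting (Schapire and Singer, 1999).

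Mao et al. (2023b) observed that the bound of [Z] reduces to an excess risk bound. The first part of Theorem 3.3 uses this reduction at the corrected threshold. They also give bounds for bounded hypothesis sets, which we do not use. We know of no earlier occurrence of the counterexample in the second part.

### 5.3. Contraction Inequalities

Replacing one summand at a time is the method of Meir and Zhang (2003), extended to vectors by Maurer (2016). Lemma A.1 is a variant that acts on the unsymmetrized process. It avoids Khintchine's inequality by using the known Lipschitz property of the logistic loss in the maximum norm (see Lei et al., 2019).

## 6. Conclusion

The $O(\log n)$ versus $O(n)$ theorem follows from three elementary arguments: continuity of the naïve Bayes formulas, a shift of the logits, and an exchange of one example at a time. The theorem thus stands, although the $\mathcal H$-consistency bound first used to derive it needs a smaller threshold.

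## A. Proofs of Section 3.1

### A.1. Proof of Theorem 3.1

By (2), each of the $n+1$ terms of an estimated score is a fixed function of $x_i$, $s$ and the $2K+1$ averages $\big((c_k)_k,(u_{ki})_k,r_i\big)$. Setting $s=0$ and replacing the averages by their means gives the corresponding term of (1).

These population arguments lie in the compact set cut out of a unit cube by the inequalities of Assumption 3.1. This set depends only on $K$ and $\rho$. On it, every denominator and every argument of a logarithm is positive, so the functions are uniformly continuous on a neighborhood of it. Hence there is $\eta=\eta(K,\rho,\beta)>0$ such that a term is within $\beta/8$ of its population value, for all $x$, whenever $s\le\eta$ and its averages are within $\eta$ of their means.

For a suitable $C$, the hypothesis on $m$ gives $s\le\eta$ and $2(2K+1)ne^{-2m\eta^2}\le\delta$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
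$$\text{every estimated score is within }\beta n/4\text{ of (1), for all }x,\tag{4}$$
because $(n+1)\beta/8\le\beta n/4$.

Fix a sample satisfying (4). If a test point of class $k$ is misclassified, then for some $j\ne k$,
$$L_{kj}(x)\le\frac{\beta n}2+\log\frac{p(j)}{p(k)}\le\frac{3\beta n}4.$$
In both models $L_{kj}$ is affine in $x$. Its mean given $y=k$ therefore equals its mean under the model for class $k$, namely $\sum_iD(p(x_i\mid k)\Vert p(x_i\mid j))\ge\beta n$. By Chebyshev's inequality, the displayed event has conditional probability at most $16V_n/(\beta n)^2$. Sum over $j\ne k$ and average over $k$. ∎

### A.2. Proof of Proposition 3.1

Put $v(x)=e_{y_g(x)}-e_{y_h(x)}$, so that $\mathbb E\,v_y(x)=R_{0-1}(h)-R_{0-1}(g)$. Fix $x$ and let $q=\operatorname{softmax}(h(x))$. Since $y_h(x)$ maximizes $q$, we have $\sum_kq_kv_k(x)\le0$. By convexity, $e^{\lambda t}\le\cosh\lambda+t\sinh\lambda$ for $|t|\le1$. Thus, for every label $y$,
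$$\ell(h(x)+\lambda v(x),y)-\ell(h(x),y)=\log\sum_kq_ke^{\lambda v_k(x)}-\lambda v_y(x)\le\log\cosh\lambda-\lambda v_y(x).$$
Take expectations and use $R_{\log}(h+\lambda v)\ge R^*_{all}$. ∎

### A.3. Proof of Proposition 3.2

Maxima are taken over $\mathcal H_{lin}$, identified with its compact parameter set.

**Lemma A.1** (Exchange). *Let $\xi$ be uniform on $\{-1,1\}^K$ and independent of an example $(x,y)$. For every continuous $F:\mathcal H_{lin}\to\mathbb R$,*
$$\mathbb E\max_h\big[F(h)+R_{\log}(h)-\ell(h(x),y)\big]\le\mathbb E\max_h\big[F(h)+4\langle\xi,h(x)\rangle\big].$$

*Proof.* Let $g$ be the lexicographically first maximizer on the left. Let $g'$ have the same law and be independent of $(x,y,\xi)$. Then $\mathbb EF(g)=\mathbb EF(g')$ and $\mathbb ER_{\log}(g)=\mathbb E\,\ell(g'(x),y)$. The gradient $\operatorname{softmax}(z)-e_y$ of $\ell(z,y)$ has $1$-norm at most $2$. So the left side is at most
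$$\mathbb E\Big[\tfrac12F(g)+\tfrac12F(g')+2\|g'(x)-g(x)\|_\infty\Big].\tag{5}$$

Let $k$ be the first coordinate attaining this norm. On the right side, if $\xi_k=1$, choose whichever of $g,g'$ has the larger $k$-th score at $x$, taking $g$ in a tie. If $\xi_k=-1$, choose the other. The remaining signs average to zero, so this choice has expected value exactly (5). ∎

We now prove the proposition. Since $\mathbb E\hat R_{\log}(h_{Dis,m})\le\mathbb E\hat R_{\log}(h_{Dis,\infty})=R^*_{lin}$, it suffices to bound $\mathbb E\max_h[R_{\log}(h)-\hat R_{\log}(h)]$.

Attach an independent sign vector $\xi^j$ to each example $(x^j,y^j)$. Apply Lemma A.1 to the $m$ terms of $\sum_j[R_{\log}(h)-\ell(h(x^j),y^j)]$ in turn. Each time, condition on the other examples and signs, and let $F$ be the sum of the other current terms. This gives
$$\begin{aligned}
m\,\mathbb E\max_h\big[R_{\log}(h)-\hat R_{\log}(h)\big]&\le4\,\mathbb E\max_h\sum_j\langle\xi^j,h(x^j)\rangle\\
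&=4\sum_k\Big(W\,\mathbb E\Big\|\sum_j\xi^j_kx^j\Big\|_2+B\,\mathbb E\Big|\sum_j\xi^j_k\Big|\Big)\\
&\le4K\big(W\sqrt{mn}+B\sqrt m\big).
\end{aligned}\tag{6}$$
The last step is Cauchy–Schwarz, as the two second moments are at most $mn$ and $m$. ∎

### A.4. Proof of Theorem 3.2

Integrating $\tanh t<t$ gives $\log\cosh\epsilon<\epsilon^2/2$, so $\gamma>\epsilon^2/2-\nu\ge0$. The variable $R_{\log}(h_{Dis,m})-R^*_{lin}$ is nonnegative, and its mean is at most $\gamma\delta$ by Proposition 3.2. By Markov's inequality, it is at most $\gamma$ with probability at least $1-\delta$. On that event, Proposition 3.1 with $\lambda=\epsilon$ gives, for every $g\in\mathcal H_{all}$,
$$\epsilon\big(R_{0-1}(h_{Dis,m})-R_{0-1}(g)\big)\le\gamma+\nu+\log\cosh\epsilon=\epsilon^2.$$
Divide by $\epsilon$. ∎

## B. Proofs of Section 3.2

Write $\Lambda=e^{2B}$. For a probability vector $q$, the function $z\mapsto\sum_kq_k\ell(z,k)$ is convex with gradient $\operatorname{softmax}(z)-q$. It is therefore minimized wherever $\operatorname{softmax}(z)=q$.

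**Part 1 of Theorem 3.3.** Fix $x$, and let $p_{\min},p_{\max}$ be the extreme values of $p_k(x)$. From $1\le Kp_{\min}+(K-1)\theta$ we get $p_{\min}\ge\theta/(\Lambda-1)$. Hence $p_{\max}\le p_{\min}+\theta\le\Lambda p_{\min}$.

After a common shift, the numbers $\log p_k(x)$ thus lie in $[-B,B]$. The constant hypothesis with these biases belongs to $\mathcal H_{lin}$, and it minimizes both conditional risks at $x$ over all score vectors. Consequently,
$$\mathcal E_{\log}(h)=R_{\log}(h)-R^*_{all},\qquad \mathcal E_{0-1}(h)=R_{0-1}(h)-R_{0-1}(g),$$
where $g$ is the Bayes classifier. Apply Proposition 3.1 with $\lambda=\mathcal E_{0-1}(h)$, and use $\log\cosh\lambda\le\lambda^2/2$. ∎

**Part 2 of Theorem 3.3.** Put all input mass at $x=0$, where the available scores form the box $[-B,B]^K$. Let
$$z^*=(B,\dots,B,-B),\qquad q=\operatorname{softmax}(z^*),\qquad p=q+t(e_1-e_K),$$
where $0<t<q_K$ and $2t\le\theta'-\theta$. Draw the label from $p$, whose spread is $\theta+2t$. The logistic risk of a score vector $z$ is
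$$\sum_kq_k\ell(z,k)-t(z_1-z_K),$$
and $z^*$ minimizes both terms over the box.

Since $K\ge3$, we have $z^*_2=B$. Lower every other coordinate equal to $B$ by $\tau\in(0,2B)$. The resulting hypothesis predicts label $2$ without a tie, so $\mathcal E_{0-1}=p_1-p_2=t$. By continuity, $\mathcal E_{\log}\to0$ as $\tau\to0$. ∎

## C. Proofs of Section 4

### C.1. Proof of Proposition 4.1

Take equal priors and $\alpha=1$. Let $x_1$ be $\mathbf 1_{y=1}$, flipped independently with probability $e^{-n}$. Let $x_2=\dots=x_n$ be one independent fair coin. Then $L_{12}=\pm\log(e^n-1)$, with the sign determined by $x_1$. The divergence sums are asymptotic to $n$, the variances are at most $4n^2e^{-n}$, and the population error is $e^{-n}$.

Flipping the coin in the first training example preserves the law of the sample and changes exactly one of the two class estimates for the coin. These estimates therefore differ with probability at least $\frac12$. Their denominators are at most $m+2$, so they then differ by at least $(m+2)^{-2}$.

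On this event, the coin contributes at least $(n-1)/(m+2)^2$ in absolute value to the score difference. The prior and $x_1$ contribute at most $2\log(m+2)$. For $m=O(\log n)$ and large $n$, the prediction depends on the coin alone, so its error is $\frac12$. ∎

### C.2. Proof of Proposition 4.2

**Part 1.** With $\eta$ as in Appendix A.1, call a feature *bad* if one of its $2K+1$ averages deviates from its mean by more than $\eta$. By Hoeffding's and Markov's inequalities, with probability at least $1-\delta$, the fraction of bad features is at most
$$\kappa_m=(4K+2)e^{-2m\eta^2}/\delta.$$
Smoothing bounds the error of any term by $D_m=\log(K+m/\alpha)+\log(1/\rho)$.

For all $m$ beyond a threshold independent of $n$, we have $\alpha/m\le\eta$, $\kappa_m<1$ and $\kappa_mD_m\le\beta/16$. Some feature is then good, so the prior term is accurate too. Each score has error at most $(n+1)\beta/8+n\beta/16\le\beta n/4$. This is (4), and the rest of Appendix A.1 applies. ∎

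**Part 2.** We use McDiarmid's (1989) inequality. If changing any one of $m$ independent inputs changes $G$ by at most $c$, then $G\le\mathbb EG+c\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$.

Put $A=W\sqrt n+B$ and
$$G=\max_{h\in\mathcal H_{lin}}\big[R_{\log}(h)-\hat R_{\log}(h)\big]+\hat R_{\log}(h_{Dis,\infty})-R^*_{lin}.$$
Then $G\ge R_{\log}(h_{Dis,m})-R^*_{lin}$, and (6) gives $\mathbb EG\le4KA/\sqrt m$. The losses of two hypotheses in $\mathcal H_{lin}$ differ by at most $4A$ on any example, so we may take $c=8A/m$. The stated sample size makes $G\le\gamma$ with probability at least $1-\delta$. Conclude as in Appendix A.4. ∎
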